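\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\CC}{\mathbb C}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\LL}{\mathcal L}
\newcommand{\ve}{\varepsilon}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\ind}{\operatorname{ind}}

\title{A learning problem that is solvable under Jensen's $\diamondsuit^*$\\ but is not decided by the Continuum Hypothesis}
\author{Claude}
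\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a single learning rule, not assumed measurable in the sample, can learn every measurable concept almost surely from noise-free labels. We show that the Maharam type of the underlying measure is then at most $\aleph_1$. This bound is attained in ZFC, even by a rule that works under all distributions at once. A learnable atomless Loeb space exists if and only if the Continuum Hypothesis holds. For the space $\R^{[0,1]}$ of trajectories of stochastic processes, the existence of a rule that works under all distributions follows from Jensen's principle $\diamondsuit^*$, implies the Continuum Hypothesis, and is independent of $\mathrm{ZFC}+\mathrm{GCH}+\diamondsuit$. The question was suggested by a bound on the Maharam type obtained by Pestov in 2020.
\end{abstract}

\section{Introduction}

In a standard Borel space everything can be learned: there is a rule whose error converges almost surely to the least possible value, whatever the distribution of the data \cite{DGL}. For the Borel sigma-algebra of a general metric space, Hanneke, Kontorovich, Sabato and Weiss \cite{HKSW} proved that a suitably measurable rule of this kind exists exactly when every probability measure lives on a separable subspace. Equivalently, the density of the space is below every real-valued measurable cardinal. Pestov \cite{P20} found the same obstruction for the $k$-nearest neighbour rule. He also observed that if a probability space admits a rule consistent for all regression functions, then its Maharam type is at most its cardinality (\cite{P20}, Th.~4.2). He asked whether the measure algebra must in fact be separable, and whether one can learn in a Loeb space.

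The proof of Pestov's bound uses only noise-free labels, and it makes no use of the measurability of the rule. This suggests a question that we have not seen asked. Keep the usual requirement that the error converge to zero with probability one, let the labels be deterministic, and allow any rule that returns measurable hypotheses. Call a probability space {\em learnable} if some such rule learns every measurable concept. Call a rule {\em universal} if it does so under every probability measure. How large can a learnable space be? And is there a universal rule in $\R^{[0,1]}$ with the product sigma-algebra, that is, one rule that learns every measurable property of the trajectories of every stochastic process?

An example shows what to expect. The starting point of \cite{P20} was a discrete metric on $[0,1]$ proposed by C\'erou and Guyader \cite{CG}, in which $0$ is at distance $1$ from every other point and all other non-zero distances equal $2$. Every set is Borel for this metric, which is how large cardinals entered the picture. Let us use instead the sigma-algebra generated by the balls, as is often done in non-separable spaces \cite{Dudley}. It consists of the countable and the cocountable sets, and the uniform distribution is defined on it in ZFC.

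Assume the Continuum Hypothesis (CH), and well-order $[0,1]$ in type $\omega_1$. Let a rule give the sample points their own labels, and give all other points the label of the largest sample point. Every concept is constant beyond some countable initial segment. Unless the measure lives on a countable set, the sample almost surely leaves that segment. Either way, the error is eventually bounded by the sum of the point masses not yet seen. So the rule is universal. If CH fails, this space has no universal rule at all (Proposition \ref{p:cocountable}).

All measures in this example have separable measure algebras. Our first result shows that this is not necessary, and gives the exact bound.

\medskip\noindent
{\bf Theorems \ref{th:bound} and \ref{th:sharp}.} {\em The Maharam type of a learnable probability space is at most $\aleph_1$. There is, in ZFC, a measurable space that admits a universal rule and carries a probability measure of Maharam type $\aleph_1$.}
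\medskip

Under CH, a probability space is learnable if and only if its Maharam type is at most $\aleph_1$ (Theorem \ref{th:CH}). It follows that, for our notion of learning, the existence of a learnable atomless Loeb space is equivalent to CH. The example above also generalizes: CH holds if and only if every metric space of cardinality at most continuum, with its ball sigma-algebra, admits a universal rule (Corollary \ref{c:small}).

Under CH every individual measure on $\R^{[0,1]}$ is learnable, so one might expect CH to give a universal rule there too. Our central result says that it does not.

\medskip\noindent
{\bf Theorem \ref{th:central}.} {\em The existence of a universal rule in $\R^{[0,1]}$ follows from $\diamondsuit^*$ and implies CH. If ZFC is consistent, the existence of such a rule is independent of $\mathrm{ZFC}+\mathrm{GCH}+\diamondsuit$.}
\medskip

The independence results of Ben-David, Hrube\v s, Moran, Shpilka and Yehudayoff \cite{BHMSY}, and the recent one of Ben-David, Mansouri and Mehrotra \cite{BMM}, turn on the size of the continuum. Those of \cite{HKSW,P20} turn on large cardinals. Theorem \ref{th:central} concerns ordinary binary classification, its two models have the same cardinal arithmetic, and no large cardinals are used.

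The difficulty in the positive results is the following. A measurable set of probability one constrains only countably many coordinates of the sample points. Among the remaining coordinates there may be some that reproduce the labels perfectly and yet are useless for prediction. Hence a hypothesis cannot be validated on fresh data. We get around this by choosing the first acceptable hypothesis in a well-ordering, an idea used by Pestov \cite{P13} for classes of finite VC dimension. For the class of all measurable sets we need two more ingredients. The coherent injections from the construction of an Aronszajn tree prevent overfitting, and $\diamondsuit^*$ tells the rule how far along $\omega_1$ to search.

We should be clear about the scope of the results. Our hypotheses are measurable, and convergence takes place on a measurable set of probability one. But the rules depend on the sample in a non-measurable way, as the rules of \cite{BHMSY} must (see \cite{Hart,P20}). This cannot be avoided. If convergence in outer probability is required, a classical counting argument of Benedek and Itai \cite{BI} forces the measure algebra to be separable. We show that allowing noisy labels has the same effect (Proposition \ref{p:separable}).

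\section{Learning rules}

\subsection{Almost sure learning in a measurable space}

Let $(\Omega,\A)$ be a measurable space. Elements of $\A$ are called {\em concepts}. A {\em learning rule} is an arbitrary mapping
\[\LL\colon\bigcup_{n\geq1}\Omega^n\times\{0,1\}^n\to\A.\]
A {\em path} is a sequence $\varsigma=(x_1,x_2,\ldots)\in\Omega^\infty$. Given a path and a concept $A$, we put $y_i=\chi_A(x_i)$ and
\[\LL_n=\LL_n(\varsigma,A)=\LL(x_1,\ldots,x_n,y_1,\ldots,y_n).\]
Let $\mu$ be a probability measure on $\A$. The {\em error} of a hypothesis $C\in\A$ is $\mu(C\sd A)$. Its {\em empirical error} is the proportion of indices $i\leq n$ with $x_i\in C\sd A$. We write $C_n\to A$ if $\mu(C_n\sd A)\to0$, and closures of families of concepts refer to this pseudometric. The associated metric space is the {\em measure algebra} of $\mu$. The {\em Maharam type} is the least cardinality of a family generating a dense subalgebra. When infinite, it equals the density of the measure algebra.

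A property of paths holds {\em almost surely} if it holds on some $G\in\A^{\otimes\infty}$ with $\mu^\infty(G)=1$.

\begin{definition}
A rule $\LL$ {\em learns} $A$ under $\mu$ if $\LL_n(\varsigma,A)\to A$ almost surely. The space $(\Omega,\A,\mu)$ is {\em learnable} if some rule learns every concept under $\mu$. A rule in $(\Omega,\A)$ is {\em universal} if it learns every concept under every probability measure on $\A$.
\end{definition}

Thus ``universal'' means strongly universally consistent for deterministic labels. For non-measurable maps, almost sure convergence does not imply convergence in outer probability (\cite{VW}, Sect.~1.9).

We will use three elementary facts.

\begin{lemma}\label{l:countable}
Every $G\in\A^{\otimes\infty}$ belongs to $\B^{\otimes\infty}$ for some countably generated sigma-algebra $\B\subseteq\A$. If two probability measures $\mu,\nu$ agree on $\B$, then $\mu^\infty(G)=\nu^\infty(G)$.
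\end{lemma}

\begin{proof}
The sets $G$ admitting such a $\B$ form a sigma-algebra containing the measurable rectangles. The second claim is the uniqueness of the product measure.
\end{proof}

\begin{lemma}\label{l:pullback}
Let $\phi\colon\Omega'\to\Omega$ be any map, and let $\A'=\{\phi^{-1}(A)\colon A\in\A\}$. If $(\Omega,\A)$ admits a universal rule, so does $(\Omega',\A')$. In particular, this applies to any subset of $\Omega$ with the trace sigma-algebra.
\end{lemma}

\begin{proof}
Apply $\phi$ to the sample points, run the given rule, and return the inverse image of its hypothesis. The error for $\phi^{-1}(A)$ under $\mu$ equals the error of the given rule for $A$ under $\mu\circ\phi^{-1}$. The inverse image of a measurable set of paths of probability one is again such a set.
\end{proof}

\begin{lemma}\label{l:hoeffding}
Fix $\mu$, a concept $A$, and for each $n$ a family of at most $n$ hypotheses, not depending on the path. Almost surely, for all large $n$, the empirical error of every member of the $n$-th family is within $n^{-1/3}$ of its error. In particular, given a sequence of concepts, the rule minimizing the empirical error over its first $n$ terms learns every concept in the closure of the sequence.
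\end{lemma}

\begin{proof}
By Hoeffding's inequality, the probability of failure at time $n$ is at most $2n\exp(-2n^{1/3})$. Apply the Borel--Cantelli lemma.
\end{proof}

So every probability space with a separable measure algebra is learnable.

\subsection{Products and the diamond principle}

Our reference for set theory is \cite{Kunen}. We identify an ordinal with the set of its predecessors and write $\mathfrak c=2^{\aleph_0}$. Products always carry the product sigma-algebra, and their subsets carry the trace sigma-algebra. In particular, a measurable subset of $\{0,1\}^{\omega_1}$ depends only on the coordinates below some countable ordinal. The restriction of $x\in\{0,1\}^{\omega_1}$ to $\delta$ is denoted $x|\delta$. A {\em club} is a closed unbounded subset of $\omega_1$.

\begin{definition}\label{d:guessable}
A set $\Omega\subseteq\{0,1\}^{\omega_1}$ is {\em guessable} if there are countable sets $\D_\delta\subseteq\{0,1\}^\delta$, $\delta<\omega_1$, and clubs $\Gamma_x$, $x\in\Omega$, such that $x|\delta\in\D_\delta$ whenever $\delta\in\Gamma_x$.
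\end{definition}

Every set $\{x_\xi\colon\xi<\omega_1\}$ is guessable: take $\D_\delta=\{x_\xi|\delta\colon\xi<\delta\}$. Jensen's principle $\diamondsuit^*$ states that the whole cube $\{0,1\}^{\omega_1}$ is guessable. It implies the more familiar principle $\diamondsuit$, which implies CH. In G\"odel's constructible universe, both $\diamondsuit^*$ and the Generalized Continuum Hypothesis (GCH) hold. See \cite{Kunen}, Chapters II and VI.

\section{Learning and the Maharam type}

The following observation goes back to Sierpi\'nski \cite{Sier}, and underlies Freiling's axiom of symmetry \cite{Freiling}.

\begin{lemma}\label{l:free}
Let $|I|\geq\aleph_2$, and let $S(i)\subseteq I$ be countable for each $i\in I$. Then there are $i\neq j$ with $j\notin S(i)$ and $i\notin S(j)$.
\end{lemma}

\begin{proof}
Take $J\subseteq I$ of cardinality $\aleph_1$. Choose $j\notin J\cup\bigcup_{i\in J}S(i)$, and then $i\in J\setminus S(j)$.
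\end{proof}

\begin{lemma}\label{l:independent}
Let $\kappa\in\{\omega_1,\omega_2\}$, and let $(\Omega,\A,\mu)$ have Maharam type at least $\kappa$. There are a set $E$ of positive measure and concepts $A_\xi\subseteq E$, $\xi<\kappa$, which, conditionally on $E$, are independent and of probability $1/2$. Put
\[f_\xi=\chi_{A_\xi}-\chi_{E\setminus A_\xi}.\]
For every countably generated sigma-algebra $\B\subseteq\A$, all but countably many $f_\xi$ are orthogonal to $L^2(\B,\mu)$.
\end{lemma}

\begin{proof}
By Maharam's theorem \cite{Maharam}, $\Omega$ splits into countably many pieces, each of which is either an atom or, after normalization, has the measure algebra of the coin-tossing measure on some $\{0,1\}^\tau$. Since $\kappa$ is regular and uncountable, $\tau\geq\kappa$ for some piece $E$. Let the $A_\xi$ correspond to distinct coordinates. The $f_\xi$ are pairwise orthogonal and have the same norm. Now apply Bessel's inequality to each member of a countable dense subset of $L^2(\B,\mu)$.
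\end{proof}

\begin{theorem}\label{th:bound}
The Maharam type of a learnable probability space is at most $\aleph_1$.
\end{theorem}

\begin{proof}
Suppose that $\LL$ learns every concept under a measure $\mu$ of type at least $\aleph_2$. Apply Lemma \ref{l:independent} with $\kappa=\omega_2$. For each $\xi$, choose a measurable set $G_\xi$ of probability one on which $\LL_n(\varsigma,A_\xi)\to A_\xi$. Choose a countably generated $\B_\xi$ containing $E$ and $A_\xi$, with $G_\xi\in\B_\xi^{\otimes\infty}$. By Lemmas \ref{l:independent} and \ref{l:free}, there are $\xi\neq\zeta$ such that
\[f_\zeta\perp L^2(\B_\xi,\mu)\quad\text{and}\quad f_\xi\perp L^2(\B_\zeta,\mu).\]
Define a probability measure $\nu$ by
\[d\nu=(1+f_\xi f_\zeta)\,d\mu.\]
If $B\in\B_\xi$, then $\chi_Bf_\xi\in L^2(\B_\xi,\mu)$, so $\nu(B)=\mu(B)$. In the same way, $\nu$ agrees with $\mu$ on $\B_\zeta$. By Lemma \ref{l:countable}, $\nu^\infty(G_\xi\cap G_\zeta)=1$.

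The density of $\nu$ vanishes on $A_\xi\sd A_\zeta$. Hence some path in $G_\xi\cap G_\zeta$ never enters $A_\xi\sd A_\zeta$. The two concepts label this path in the same way, so one sequence of hypotheses converges under $\mu$ to both. This is impossible, since $\mu(A_\xi\sd A_\zeta)=\mu(E)/2$.
\end{proof}

Two natural strengthenings of learnability each lower the bound to $\aleph_0$. Recall that under a {\em regression function} $\eta\colon\Omega\to[0,1]$, a point $x$ is labelled $1$ with probability $\eta(x)$. The misclassification probability of a hypothesis $C$ then exceeds the least possible one by
\begin{equation}\label{eq:excess}
\int_{C\sd\{\eta>1/2\}}|2\eta-1|\,d\mu.
\end{equation}

\begin{proposition}\label{p:separable}
The measure algebra of $(\Omega,\A,\mu)$ is separable if some rule $\LL$ has one of the following properties.
\begin{enumerate}
\item For every measurable regression function, the excess error (\ref{eq:excess}) of the hypotheses returned by $\LL$ tends to zero almost surely.
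\item For every concept $A$ and every $\ve>0$, the outer probability of the event $\mu(\LL_n\sd A)\geq\ve$ tends to zero.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose not, and apply Lemma \ref{l:independent} with $\kappa=\omega_1$.

(1) Let $\eta_0\equiv1/3$. The hypotheses converge to $\emptyset$ on a set $G$ of labelled paths of probability one. As in Lemma \ref{l:countable}, $G\in(\B\otimes2^{\{0,1\}})^{\otimes\infty}$ for a countably generated $\B$. Choose $f_\xi\perp L^2(\B,\mu)$ and let $\eta_1=(1+f_\xi)/3$. The laws of a labelled point under $\eta_0$ and $\eta_1$ agree on $\B\otimes2^{\{0,1\}}$, so $G$ has probability one under $\eta_1$ as well. But $|2\eta_1-1|\geq1/3$, so under $\eta_1$ the hypotheses converge almost surely to $\{\eta_1>1/2\}=A_\xi$. This is a contradiction.

(2) This is the argument of \cite{BI}. Let $\ve=\mu(E)/4$. There is an $n$ such that, for infinitely many $\xi$, the error for $A_\xi$ is less than $\ve$ on a measurable set $G_\xi\subseteq\Omega^n$ of measure at least $1/2$. An $n$-tuple has only $2^n$ labellings, and no hypothesis is at distance less than $\ve$ from two of the $A_\xi$. So each tuple lies in at most $2^n$ of the sets $G_\xi$. Integrating, we see that there are at most $2^{n+1}$ such $\xi$, a contradiction.
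\end{proof}

Condition (2) holds for any rule that learns every concept and whose error is a measurable function of the sample.

We finish the section with the negative half of the example from the Introduction.

\begin{proposition}\label{p:cocountable}
A set $\Omega$ of cardinality at least $\aleph_2$, with the sigma-algebra of countable and cocountable sets, admits no universal rule.
\end{proposition}

\begin{proof}
Suppose $\LL$ is universal. Let $\lambda$ be the probability measure vanishing on countable sets, and let $\mu_a=(\delta_a+\lambda)/2$ for $a\in\Omega$. Choose a set $G_a$ of $\mu_a^\infty$-measure one on which the errors for both $\{a\}$ and $\Omega\setminus\{a\}$ tend to zero. It belongs to $\B_a^{\otimes\infty}$, where $\B_a$ is generated by the singletons of a countable set $S(a)$.

Take $a\neq b$ as in Lemma \ref{l:free}. The measure $(\delta_a+\delta_b)/2$ agrees with $\mu_a$ on $\B_a$ and with $\mu_b$ on $\B_b$. So $G_a\cap G_b$ contains a path with values in $\{a,b\}$. The concepts $\{a\}$ and $\Omega\setminus\{b\}$ label this path in the same way. The hypotheses along it are eventually countable, because it lies in $G_a$, and eventually cocountable, because it lies in $G_b$. This is impossible.
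\end{proof}

\section{Learning with hints}

\subsection{The basic rule}

Let $\mathcal S$ be the set of all sequences of positive reals converging to zero. A {\em hint} is a pair $(\beta,s)\in\omega_1\times\mathcal S$. The ordinal will suggest how far to search, and the sequence how large an empirical error to tolerate. Write $(\alpha,r)\preceq(\beta,s)$ if $\alpha\leq\beta$ and $r_n\leq s_n$ for all large $n$. Given $s^1,s^2,\ldots\in\mathcal S$, the sequence
\begin{equation}\label{eq:diag}
\ve_n=\max_{m\leq n}\min\{s^m_n,1/m\}
\end{equation}
belongs to $\mathcal S$ and eventually dominates each $s^m$. Hence every countable set of hints has an upper bound.

A {\em hint map} is an arbitrary map $h$ from finite unlabelled samples to hints. A path {\em reaches} $(\alpha,r)$ if $h(x_1,\ldots,x_m)\succeq(\alpha,r)$ for at least one $m$.

\begin{lemma}\label{l:hints}
Let $\C\subseteq\A$ be a non-empty family of cardinality at most $\aleph_1$, and let $h$ be a hint map. There is a rule $\K$ with the following property. For every $\mu$ and every $A$ in the closure of $\C$, there are a hint $(\alpha,r)$ and a measurable set $G$ of probability one such that $\K_n(\varsigma,A)\to A$ for every $\varsigma\in G$ that reaches $(\alpha,r)$.
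\end{lemma}

\begin{proof}
Write $\C=\{C_\xi\colon\xi<\omega_1\}$. Fix injections $e_\beta\colon\beta\to\{1,2,\ldots\}$, $\beta<\omega_1$, any two of which agree at all but finitely many points of their common domain. Such a family exists in ZFC (\cite{Kunen}, proof of Th.~II.5.9).

Given a sample of size $n$, write $h(x_1,\ldots,x_m)=(\beta_m,s^m)$ for $m\leq n$, and define $\ve_n$ by (\ref{eq:diag}). For $\xi<\max_{m\leq n}\beta_m$, put $e(\xi)=e_{\beta_m}(\xi)$, where $m$ is the first index with $\xi<\beta_m$. Once defined, $e(\xi)$ does not change as the sample grows. Let
\[P_n=\{\xi<\max_{m\leq n}\beta_m\colon e(\xi)\leq n\}.\]
The rule $\K$ returns $C_\xi$ for the least ordinal $\xi\in P_n$ such that the empirical error of $C_\xi$ is at most $\ve_n$. If there is no such $\xi$, it returns $\emptyset$.

Now fix $\mu$ and $A$. Choose $\alpha<\omega_1$ such that $A$ is in the closure of $\{C_\xi\colon\xi<\alpha\}$, and put
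\[Q_n=\{\xi<\alpha\colon e_\alpha(\xi)\leq n\},\qquad r_n=n^{-1/3}+\min_{\xi\in Q_n}\mu(C_\xi\sd A),\]
where the minimum over the empty set is $1$. The sets $Q_n$ increase to $\alpha$, so $r\in\mathcal S$. They do not depend on the path, and $|Q_n|\leq n$. Let $G$ be the event given by Lemma \ref{l:hoeffding} for the families $\{C_\xi\colon\xi\in Q_n\}$.

Suppose $\varsigma\in G$ and $(\beta_m,s^m)\succeq(\alpha,r)$. On $\alpha$, the function $e$ is pieced together from the finitely many functions $e_{\beta_1},\ldots,e_{\beta_m}$. It therefore differs from $e_\alpha$ at only finitely many points of $\alpha$. Consequently, for all large $n$,
\[P_n\cap\alpha=Q_n\quad\text{and}\quad\ve_n\geq r_n.\]
Since $\varsigma\in G$, for large $n$ some $C_\xi$ with $\xi\in Q_n$ has empirical error at most $r_n$. The ordinal chosen by $\K$ is then less than $\alpha$, and so belongs to $Q_n$. Using $\varsigma\in G$ once more, we get $\mu(\K_n\sd A)\leq\ve_n+n^{-1/3}\to0$.
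\end{proof}

\subsection{The bound is attained}

\begin{theorem}\label{th:sharp}
There is a measurable space $(\Omega,\A)$ of cardinality $\mathfrak c$ that admits a universal rule and carries a probability measure of Maharam type $\aleph_1$. Moreover, the measure algebra of any probability space of type at most $\aleph_1$ is isomorphic to that of a measure on $\A$.
\end{theorem}

\begin{proof}
We let every point carry its own hint. Let $\Omega$ be the union of the standard Borel spaces
\[\Omega_\beta=\{\beta\}\times\mathcal S\times\{0,1\}^\beta,\qquad\beta<\omega_1.\]
Let $\pi\colon\Omega\to\{0,1\}^{\omega_1}$ send $(\beta,s,z)$ to the extension of $z$ by zeros. A {\em cone} is a set of the form
\[\{(\beta,s,z)\in\Omega\colon(\beta,s)\succeq(\alpha,r)\}.\]
Any countably many cones contain a common cone. Let $\A$ consist of the sets $A\subseteq\Omega$ such that all the traces $A\cap\Omega_\beta$ are Borel, and $A\cap Z=\pi^{-1}(B)\cap Z$ for some cone $Z$ and some measurable $B\subseteq\{0,1\}^{\omega_1}$. This is a sigma-algebra. It contains the cones, the sets $\pi^{-1}(B)$, and every set with Borel traces that misses a cone. In particular, it contains the Borel subsets of each $\Omega_\beta$.

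A non-empty measurable subset of the cube depends on countably many coordinates, so it meets $\pi(Z)$ for every cone $Z$. Hence $B=B_A$ is determined by $A$, and $A\mapsto B_A$ is a surjective homomorphism of sigma-algebras. For any probability measure $\nu$ on the cube, $A\mapsto\nu(B_A)$ is thus a probability measure on $\A$ with the same measure algebra. Every measure algebra of type at most $\aleph_1$ arises in this way: push the given measure to the cube by the indicator functions of $\aleph_1$ generators.

It remains to construct the rule. For each $\beta$, fix a countable algebra $\C_\beta$ of subsets of $\Omega_\beta$ generating its Borel sets. By Lemma \ref{l:hoeffding}, there is a rule $\K^\beta$ with values in $\C_\beta$ such that $\K^\beta_n(\varsigma,A)\to A\cap\Omega_\beta$ almost surely, for all $\mu$ and $A$. Let $\C$ be the algebra generated by all the $\C_\beta$ and the sets $\{x\colon\pi(x)(\xi)=1\}$, $\xi<\omega_1$. Let $h(x_1,\ldots,x_m)$ be the pair of the first two coordinates of $x_m$, and let $\K$ be the rule of Lemma \ref{l:hints}. The rule $\LL$ follows $\K^\beta$ on each $\Omega_\beta$ that contains a sample point, and follows $\K$ elsewhere.

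Fix $\mu$ and $A$, and let $W$ be the union of the countably many $\Omega_\beta$ of positive measure. Almost surely each of these is visited, and the error on each tends to zero. By dominated convergence, so does the error on $W$. If $\mu(W)=1$, we are done, so assume $\mu(W)<1$. Outside $W$, the hypotheses $\LL_n$ and $\K_n$ differ by a null set. It thus suffices to show that $\K$ learns $A$.

For any cone $Z$, the formula
\[I\mapsto\mu\Big(\bigcup_{\beta\in I}\Omega_\beta\setminus(W\cup Z)\Big)\]
defines a finite measure on all subsets of $\omega_1$ that vanishes on singletons. By Ulam's theorem \cite{Ulam}, such a measure is zero. So every cone contains almost all of $\Omega\setminus W$. This has two consequences. First, $A$ differs by a null set from $(A\cap W)\cup(\pi^{-1}(B_A)\setminus W)$. This set lies in the sigma-algebra generated by $\C$, so $A$ is in the closure of $\C$. Second, every cone has positive measure, so any given hint is reached almost surely. Lemma \ref{l:hints} finishes the proof.
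\end{proof}

\subsection{Consequences of the Continuum Hypothesis}\label{ss:CH}

Under CH, hints can be extracted from any non-atomic randomness. Assuming CH, fix an injection
\[\ind\colon\bigcup_{\delta<\omega_1}\{0,1\}^\delta\to\omega_1.\]
Also enumerate $\mathcal S$ in type $\omega_1$. For $\beta<\omega_1$, fix a hint $\hat\beta=(\beta,s)$, where $s$ eventually dominates each of the first $\beta$ sequences in the enumeration. Then every given hint is $\preceq\hat\beta$ for all sufficiently large $\beta$.

\begin{theorem}\label{th:CH}
Assume CH. A probability space is learnable if and only if its Maharam type is at most $\aleph_1$.
\end{theorem}

\begin{proof}
By Theorem \ref{th:bound} and Lemma \ref{l:hoeffding}, we need only show that a space of type $\aleph_1$ is learnable. Take $E$ and $A_\xi$ from Lemma \ref{l:independent}, and put $g(x)=\ind\big((\chi_{A_k}(x))_{k<\omega}\big)$. Each fibre of $g$ is measurable and meets $E$ in a null set. So for each $\alpha<\omega_1$, the set $\{g\geq\alpha\}$ is measurable and has measure at least $\mu(E)$. Let $h(x_1,\ldots,x_m)=\hat\beta$, where $\beta=g(x_m)$. Any given hint is then reached almost surely. Apply Lemma \ref{l:hints} to a dense family of $\aleph_1$ concepts.
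\end{proof}

As usual, Loeb spaces are formed in an $\aleph_1$-saturated nonstandard universe. Their Maharam types are studied in \cite{JK}, but we need only the simplest estimates.

\begin{corollary}\label{c:loeb}
The following are equivalent.
\begin{enumerate}
\item CH holds.
\item The Loeb space of every ultraproduct of a sequence of finite probability spaces is learnable.
\item Some atomless Loeb probability space is learnable.
\end{enumerate}
\end{corollary}

\begin{proof}
(1)$\Rightarrow$(2): the internal sets are dense, and there are at most $\mathfrak c$ of them.

(2)$\Rightarrow$(3): take the uniform measures on $\{1,\ldots,n\}$ and a free ultrafilter.

(3)$\Rightarrow$(1): for each finite $n$, approximating $n$ independent sets of measure $1/2$ gives $n$ internal sets at pairwise distances greater than $1/3$. By overspill, there is an infinite internal family with this property. An infinite internal set has at least $\mathfrak c$ elements, so the Maharam type is at least $\mathfrak c$. Now apply Theorem \ref{th:bound}.
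\end{proof}

\begin{remark}\label{r:MA}
Without CH, learnability need not be a property of the measure algebra. Assume Martin's Axiom and $\mathfrak c>\aleph_1$, and consider the coin-tossing measure on $\{0,1\}^{\omega_1}$. Any $\aleph_1$ sets of paths of probability one have a common point, as one sees by applying the axiom to the compact sets of positive measure. Along a single path a rule produces only countably many hypotheses, even if all labellings are counted. These cannot approximate all the coordinate concepts. So this space is not learnable, although its measure algebra occurs in Theorem \ref{th:sharp}.
\end{remark}

\section{Universal rules in uncountable products}

\subsection{Guessable sets}

The hint map in Theorem \ref{th:CH} depends on the measure. A universal rule has to find for itself a level $\delta$ at which the restrictions $x|\delta$ take unforeseen values, and it has to cope with measures for which no such level exists.

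\begin{theorem}\label{th:guessable}
Assume CH. Every guessable set $\Omega\subseteq\{0,1\}^{\omega_1}$ admits a universal rule.
\end{theorem}

\begin{proof}
Fix $\D_\delta$ and $\Gamma_x$ as in Definition \ref{d:guessable}, and use the notation of Subsection \ref{ss:CH}. For $t\in\{0,1\}^\delta$, write $[t]=\{x\in\Omega\colon x|\delta=t\}$.

\smallskip
{\em The rule.} Given $x_1,\ldots,x_n$, define the following countable ordinals.
\begin{itemize}
\item $\gamma_n$ is the least ordinal such that distinct points among $x_1,\ldots,x_n$ have distinct restrictions to $\gamma_n$.
\item For $i\leq n$, $\theta_{i,n}$ is the least element of $\Gamma_{x_i}$ that is $\geq\gamma_n$.
\item $\beta_n$ is the supremum of $\gamma_n$ and all the ordinals $\ind(x_i|\delta)$ with $i\leq n$ and $\delta\leq\theta_{i,n}$.
\end{itemize}
Let $h(x_1,\ldots,x_n)=\hat\beta_n$. Let $\C$ be the algebra of subsets of $\Omega$ depending on finitely many coordinates. It has cardinality at most $\aleph_1$ and is dense under every measure. Let $\K$ be the rule of Lemma \ref{l:hints}.

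Let $k_n$ be the largest $k\in\{0,\ldots,n\}$ such that each of $x_1,\ldots,x_k$ occurs at least twice among $x_1,\ldots,x_n$. The rule $\LL$ gives the label $y_j$ to the whole cell $[x_j|\gamma_n]$ for each $j\leq k_n$, and follows $\K$ elsewhere. Cells of distinct points are disjoint, so this is well defined on every sample labelled by a concept. On other samples, define $\LL$ arbitrarily.

\smallskip
{\em Typical paths.} Fix $\mu$ and $A$, and take the hint and the set $G$ given by Lemma \ref{l:hints}. Choose $\alpha<\omega_1$ so large that $A$ depends only on the coordinates below $\alpha$, and the hint is $\preceq\hat\beta$ for all $\beta\geq\alpha$. Then, for paths in $G$,
\begin{equation}\label{eq:enough}
\text{if }\beta_m\geq\alpha\text{ for some }m,\text{ then }\K_n\to A.
\end{equation}
For $\delta\leq\alpha$, put
\[T_\delta=\{t\in\{0,1\}^\delta\colon\mu[t]>0\},\qquad N_\delta=\Omega\setminus\bigcup_{t\in T_\delta}[t].\]
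The set
\[T=\{t\colon\ind(t)<\alpha\}\cup\bigcup_{\delta\leq\alpha}(T_\delta\cup\D_\delta)\]
is countable. Let $\mathcal E$ be the countable family consisting of the sets $N_\delta$, $\delta\leq\alpha$, and the sets $[t]\cap A$ and $[t]\setminus A$, $t\in T$. Call a path in $G$ {\em typical} if
\begin{enumerate}
\item[(a)] it visits every member of $\mathcal E$ of positive measure infinitely often, and never visits a null member;
\item[(b)] whenever $i\neq j$, $\delta\leq\alpha$ and $x_i\in N_\delta$, we have $x_i|\delta\neq x_j|\delta$.
\end{enumerate}
The typical paths form a measurable set of probability one. For (b), this follows from Fubini's theorem, since the relation $x|\delta=x'|\delta$ is measurable in the product.

Fix a typical path. We show that $\LL_n\to A$ along it. The sequence $\gamma_n$ is non-decreasing. Let $\gamma$ be its supremum.

\smallskip
{\em Case 1: $\gamma>\alpha$.} For large $n$ we have $\beta_n\geq\gamma_n>\alpha$, so $\K_n\to A$ by (\ref{eq:enough}). For such $n$, the function $\chi_A$ is constant on each cell $[x_j|\gamma_n]$. Hence the error of $\LL_n$ is at most that of $\K_n$.

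\smallskip
From now on let $\gamma\leq\alpha$. Two points of the path with the same restriction to $\gamma$ are equal. Together with (a), this gives:
\begin{enumerate}
\item[(c)] for $t\in T_\gamma$, the set $[t]$ contains exactly one point of the path, this point occurs infinitely often, and almost all points of $[t]$ have the same label as it does.
\end{enumerate}

{\em Case 2: $\gamma\leq\alpha$ and $\mu(N_\gamma)=0$.} The path avoids $N_\gamma$. By (c), each of its points is repeated, so $k_n\to\infty$. Each $t\in T_\gamma$ equals $x_j|\gamma$ for some $j$. As soon as $k_n\geq j$, the set $[t]\subseteq[x_j|\gamma_n]$ receives the label $y_j$, which is correct almost everywhere on $[t]$. Since $\sum_{t\in T_\gamma}\mu[t]=1$, the error tends to zero.

\smallskip
{\em Case 3: $\gamma\leq\alpha$ and $\mu(N_\gamma)>0$.} By (a), some $x_i$ lies in $N_\gamma$. Let $t=x_i|\gamma$. The set $[t]$ is null and is visited, so $t\notin T$ by (a). Thus $\ind(t)\geq\alpha$ and $t\notin\D_\gamma$, and the latter gives $\gamma\notin\Gamma_{x_i}$. If $\theta_{i,n}\leq\gamma$ for all $n\geq i$, then $\gamma=\sup_n\theta_{i,n}$ would belong to the closed set $\Gamma_{x_i}$. So $\theta_{i,n}>\gamma$ for some $n$, and then $\beta_n\geq\ind(t)\geq\alpha$. By (\ref{eq:enough}), $\K_n\to A$.

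It remains to check that relabelling the cells does no harm. By (b), the point $x_i$ is never repeated, so $k_n<i$ for all $n$. For each $j<i$, the cells $[x_j|\gamma_n]$ decrease to $[x_j|\gamma]$. This set is either null or, by (c), has label $y_j$ almost everywhere. Hence
\[\mu(\LL_n\sd A)\leq\mu(\K_n\sd A)+\sum_{j<i}\mu\{x\in[x_j|\gamma_n]\colon\chi_A(x)\neq y_j\}\to0.\qedhere\]
\end{proof}

Recall that the metric hedgehog $J(\mathfrak c)$ is obtained by gluing $\mathfrak c$ unit intervals at one endpoint, and carries the geodesic metric.

\begin{corollary}\label{c:small}
Equip metric spaces with the sigma-algebras generated by their balls. The following are equivalent.
\begin{enumerate}
\item CH holds.
\item Every measurable space with $|\Omega|\leq\mathfrak c$ and $|\A|\leq\mathfrak c$ admits a universal rule.
\item Every metric space of cardinality at most $\mathfrak c$ admits a universal rule.
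\item The hedgehog $J(\mathfrak c)$ admits a universal rule.
\item The space of C\'erou and Guyader admits a universal rule.
\end{enumerate}
\end{corollary}

\begin{proof}
(1)$\Rightarrow$(2): write $\A=\{A_\xi\colon\xi<\omega_1\}$ and $\phi(x)=(\chi_{A_\xi}(x))_{\xi<\omega_1}$. The image of $\phi$ has at most $\aleph_1$ points, so it is guessable. Apply Theorem \ref{th:guessable} and Lemma \ref{l:pullback}.

(2)$\Rightarrow$(3)$\Rightarrow$(4): a sigma-algebra with at most $\mathfrak c$ generators has at most $\mathfrak c$ elements.

(4)$\Rightarrow$(5): a ball of the hedgehog contains none, one, or all of the tips of the spines. So the trace on the set of tips is the countable--cocountable sigma-algebra, and Lemma \ref{l:pullback} applies.

(5)$\Rightarrow$(1): this is Proposition \ref{p:cocountable}.
\end{proof}

\subsection{A model with no universal rule in the cube}

We use the standard forcing for obtaining $\diamondsuit$ without $\diamondsuit^*$ (cf.~\cite{Devlin}), which adds $\aleph_2$ Cohen subsets of $\omega_1$. Assume GCH in the ground model. Let $\CC$ be the set of countable partial functions from $\omega_1$ to $\{0,1\}$. Let $\PP$ be the set of countable partial functions from $\omega_2\times\omega_1$ to $\{0,1\}$. In both, a stronger condition is an extension of a weaker one.

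We view $p\in\PP$ as a countably supported family of conditions $p(\xi)\in\CC$, $\xi<\omega_2$. Let $\PP_\iota$ consist of the conditions supported in $\iota$, and let $p|\iota$ be the part of $p$ below $\iota$. Let $\dot c_\xi$ name the $\xi$-th generic point of $\{0,1\}^{\omega_1}$.

The forcing $\PP$ adds no countable sequences of ground model elements, and it preserves cardinals and GCH. It forces $\diamondsuit$, because $\CC$ does, $\PP\cong\PP\times\CC$, and $\PP$ leaves $\CC$ unchanged. See \cite{Kunen}, Ch.~VII, Sections 6 and 8.

\begin{lemma}\label{l:forcing}
The following holds in the extension by $\PP$. Let $F$ be any map from finite sequences of points of $\{0,1\}^{\omega_1}$ to $\omega_1$. Then there are $\delta<\omega_1$ and a Cantor set $K\subseteq\{0,1\}^\delta$ with this property: if $\delta\leq\beta<\omega_1$, and $t_1,t_2,\ldots\in\{0,1\}^\beta$ are such that the $t_i|\delta$ are pairwise distinct elements of $K$, then the $t_i$ have extensions $x_i\in\{0,1\}^{\omega_1}$ with
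\[F(x_1,\ldots,x_n)<\delta\quad\text{for all }n.\]
\end{lemma}

\begin{proof}
We work in the ground model. Let $p_0$ force that $\dot F$ is a map as above. We will find an extension of $p_0$ forcing the conclusion.

\smallskip
{\em Step 1: Cantor sets of mutually generic points.} Let $\iota<\omega_2$ have cofinality $\omega_1$, with $p_0\in\PP_\iota$. For a sufficiently large regular $\theta$, choose a countable elementary submodel $M_\iota\prec H(\theta)$ containing $\iota$, $\PP$, $p_0$ and $\dot F$. Let $\delta_\iota=M_\iota\cap\omega_1$. We claim that there are an extension $q_\iota\in\PP_\iota$ of $p_0$ and a Cantor set $K_\iota\subseteq\{0,1\}^{\delta_\iota}$ such that
\begin{enumerate}
\item[$(\dagger)$] for all distinct $b_1,\ldots,b_n\in K_\iota$ and every dense open $D\subseteq\PP_\iota\times\CC^n$ belonging to $M_\iota$, the condition $(q_\iota,b_1,\ldots,b_n)$ extends an element of $D\cap M_\iota$.
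\end{enumerate}
This is the usual fusion argument. List these dense open sets, for all $n\geq1$, as $D_1,D_2,\ldots$. We build $q^k\in\PP_\iota\cap M_\iota$ and $u_v\in\CC\cap M_\iota$, $v\in\{0,1\}^k$, starting from $q^0=p_0$ and $u_\emptyset=\emptyset$. At stage $k$, first split each $u_v$ of the previous stage into two incompatible extensions in $M_\iota$. Then go through all $j\leq k$ and all tuples $(v_1,\ldots,v_n)$ of distinct words of length $k$, where $D_j\subseteq\PP_\iota\times\CC^n$. Each time, extend the current conditions so that $(q^k,u_{v_1},\ldots,u_{v_n})\in D_j\cap M_\iota$. There are finitely many such tasks, and later extensions do not undo earlier ones, because the $D_j$ are open.

Put $q_\iota=\bigcup_kq^k$, and $b_z=\bigcup_ku_{z|k}$ for $z\in\{0,1\}^\omega$. A countable set belonging to $M_\iota$ is contained in $M_\iota$, so the domain of $b_z$ is contained in $\delta_\iota$. For each $\zeta<\delta_\iota$, the set $\{(q,u)\colon\zeta\in\operatorname{dom}u\}$ is one of the $D_j$. Hence $z\mapsto b_z$ is a continuous injection into $\{0,1\}^{\delta_\iota}$. Its image $K_\iota$ satisfies $(\dagger)$.

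\smallskip
{\em Step 2: removing the dependence on $\iota$.} The support of $q_\iota$ is countable, hence bounded in $\iota$. By Fodor's lemma, there is $\rho<\omega_2$ with $q_\iota\in\PP_\rho$ for stationarily many $\iota$. By CH, $|\PP_\rho|\leq\aleph_1$, and there are only $\aleph_1$ possible pairs $(\delta_\iota,K_\iota)$. So there is a triple $(q,\delta,K)$ equal to $(q_\iota,\delta_\iota,K_\iota)$ for unboundedly many $\iota<\omega_2$.

\smallskip
{\em Step 3: $q$ forces that $\delta$ and $K$ are as required.} Every sequence $(t_i)$ as in the statement lies in the ground model. Fix one, and let $q'$ be any extension of $q$. It suffices to find an extension of $q'$ forcing that the points $x_i$ exist. Choose one of the ordinals $\iota$ from Step 2 so large that $q'\in\PP_\iota$. Write $M=M_\iota$ and $b_i=t_i|\delta$.

We construct conditions $p_0\subseteq p_1\subseteq\cdots$ in $\PP\cap M$ and ordinals $\iota\leq\xi_1<\xi_2<\cdots$ in $M\cap\omega_2$ such that
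\begin{equation}\label{eq:induction}
p_n|\iota\subseteq q,\qquad p_n(\xi_i)\subseteq b_i\quad(i\leq n),
\end{equation}
and, for $n\geq1$, $p_n$ decides the value of $\dot F(\dot c_{\xi_1},\ldots,\dot c_{\xi_n})$.

Given $p_{n-1}$, choose $\xi_n\in M\cap\omega_2$ above $\iota$, the previous $\xi_i$, and the support of $p_{n-1}$. Consider the projection
\[\operatorname{pr}(p)=(p|\iota,p(\xi_1),\ldots,p(\xi_n))\in\PP_\iota\times\CC^n.\]
Let $D'$ be the set of all $\operatorname{pr}(p)$, where $p$ extends $p_{n-1}$ and decides the value in question. This set belongs to $M$, is open, and is dense among the extensions of $\operatorname{pr}(p_{n-1})$. Adding all conditions incompatible with $\operatorname{pr}(p_{n-1})$, we get a dense open set $D\in M$. By $(\dagger)$, the condition $(q,b_1,\ldots,b_n)$ extends some $d\in D\cap M$. It also extends $\operatorname{pr}(p_{n-1})$, so $d\in D'$. By elementarity, $d=\operatorname{pr}(p_n)$ for some $p_n\in M$ that extends $p_{n-1}$ and decides the value. This completes the construction. The value decided by $p_n$ lies in $M\cap\omega_1=\delta$.

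Now take the union of $q'$, all the $p_n$, and the condition with $t_i$ in place $\xi_i$ for every $i$. By (\ref{eq:induction}) these are compatible: below $\iota$ we have $p_n|\iota\subseteq q\subseteq q'$, at $\xi_i$ we have $p_n(\xi_i)\subseteq b_i\subseteq t_i$, and $q'$ is supported in $\iota$. The union is countable, so it is a condition. It forces that the points $x_i=\dot c_{\xi_i}$ are as required.
\end{proof}

\begin{theorem}\label{th:no_rule}
In the extension by $\PP$, the cube $\{0,1\}^{\omega_1}$ admits no universal rule. In fact, every rule fails to learn some concept depending on one coordinate, under some measure with a separable measure algebra.
\end{theorem}

\begin{proof}
Given a rule $\LL$, let $F(x_1,\ldots,x_n)$ be a countable ordinal such that the $2^n$ hypotheses $\LL(x_1,\ldots,x_n,y)$, $y\in\{0,1\}^n$, depend only on the coordinates below it. Take $\delta$ and $K$ from Lemma \ref{l:forcing}. Let $\mu$ be the law of a random point $x$ such that $x|\delta$ has a non-atomic distribution on $K$, the coordinate $x(\delta)$ is an independent fair coin, and all later coordinates are zero. Let $A=\{x\colon x(\delta)=1\}$. Every hypothesis depending only on the coordinates below $\delta$ has error $1/2$.

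Let $G$ be any measurable set of paths of probability one. Membership in $G$ depends only on the restrictions of the points to some countable $\beta>\delta$. Choose a path in $G$ whose restrictions to $\delta$ are pairwise distinct elements of $K$, and let $t_i$ be its restrictions to $\beta$. The points $x_i$ given by the lemma form another path in $G$. Along it, the error of $\LL_n$ equals $1/2$ for every $n$. So $\LL$ does not learn $A$.
\end{proof}

\begin{theorem}\label{th:central}
The existence of a universal rule in $\R^{[0,1]}$ follows from $\diamondsuit^*$ and implies CH. If ZFC is consistent, the existence of such a rule is independent of $\mathrm{ZFC}+\mathrm{GCH}+\diamondsuit$.
\end{theorem}

\begin{proof}
The product sigma-algebra of $\R^{[0,1]}$ has cardinality $\mathfrak c$. Every sigma-algebra of cardinality at most $\mathfrak c$ is its inverse image under a map formed by indicator functions. By Lemma \ref{l:pullback}, the assertion in question is therefore equivalent to
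\begin{enumerate}
\item[(U)] every measurable space with $|\A|\leq\mathfrak c$ admits a universal rule.
\end{enumerate}
Under $\diamondsuit^*$, the cube $\{0,1\}^{\omega_1}$ admits a universal rule by Theorem \ref{th:guessable}. As $\mathfrak c=\aleph_1$, Lemma \ref{l:pullback} again gives (U). Conversely, (U) makes the coin-tossing measure on $\{0,1\}^{\mathfrak c}$ learnable, so $\mathfrak c=\aleph_1$ by Theorem \ref{th:bound}.

Finally, (U) holds in the constructible universe, and by Theorem \ref{th:no_rule} it fails in the extension of that universe by $\PP$. Both models satisfy GCH and $\diamondsuit$.
\end{proof}

\begin{corollary}
Assume $\diamondsuit^*$. The space $\R^I$ admits a universal rule if and only if $|I|\leq\mathfrak c$. In the extension by $\PP$, it admits one if and only if $I$ is countable.
\end{corollary}

\begin{proof}
Combine Theorems \ref{th:bound}, \ref{th:no_rule} and \ref{th:central} with Lemmas \ref{l:pullback} and \ref{l:hoeffding}.
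\end{proof}

\section*{Concluding questions and remarks}

1. We have placed (U) between $\diamondsuit^*$ and CH, and shown that it is strictly stronger than CH. We do not know whether it implies $\diamondsuit$, or even $\diamondsuit^*$.

\smallskip\noindent
2. The coin-tossing measure on $\{0,1\}^{\omega_1}$ is learnable under CH, but not under Martin's Axiom with $\mathfrak c>\aleph_1$ (Remark \ref{r:MA}). Is its learnability equivalent to a statement about cardinal characteristics of the continuum?

\smallskip\noindent
3. Under CH, which subsets of $\{0,1\}^{\omega_1}$ admit a universal rule? Must such a subset be guessable?

\end{document}
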